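\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\it Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dmin}{d_{\min}}

\begin{document}
\title{Thresholds and list-decoding error exponents of low-density parity-check codes are monotone in the connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare, under optimal decoding, regular Gallager ensembles of equal design rate and different finite connectivity. If the denser ensemble has column weight at least three, its threshold is strictly better on every complete degraded family of binary memoryless symmetric channels. For arbitrary additive noise, its average, typical and best-code list-decoding exponents are at least as large, provided the growth rate of the list size is raised by an arbitrarily small amount. This comparison extends to MN codes.

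We prove two results on block error exponents for the binary symmetric channel. Above an explicit flip rate, the typical exponent does not decrease, and it increases strictly if it is positive; here the denser column weight is again at least three. The same holds for the best code if the column weight grows by at least three. At every flip rate, the average exponent does not decrease if the sparser ensemble has even row weight and both ensembles are combined with the same even-weight outer code.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Once the rate of a regular low-density parity-check (LDPC) code is fixed, one design parameter remains, the connectivity. Numerical work going back to Gallager indicates that raising it improves the code under optimal decoding~\cite{gallager,montanari,wiechman}. The reason is not obvious. The denser matrix has no more checks than the sparser one, the two codes are not nested, and under iterative decoding the thresholds eventually get worse~\cite{ru}.

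Rigorous work has described the large-connectivity limit well. In this limit LDPC ensembles reach capacity~\cite{gallager,mackay}, the random-coding exponent~\cite{miller} and list-decoding capacity~\cite{mosheiff}. At fixed connectivity, Gallager ensembles stay away from capacity~\cite{gallager,bklm}, while certain MN ensembles reach it~\cite{kasai}. Interpolation methods give bounds on the conditional entropy, and exact thresholds for some ensembles~\cite{montanari,gmu}. We know of no general theorem that orders two finite connectivities.

Less is known about error exponents. Skantzos, van Mourik, Saad and Kabashima~\cite{smsk} evaluated them by the replica method. From numerical solutions they concluded that the average exponent of Gallager codes improves with the connectivity and stays below its infinite-connectivity value. They also proposed to select good codes through moments of order $r$ of the error probability, and left the resulting reliability exponent open at finite connectivity. Mora and Rivoire~\cite{mora} obtained further predictions by the cavity method. These calculations are not rigorous, and the rigorous bounds in~\cite{miller,goldenberg} do not meet in general.

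In this paper we compare the ensembles directly, without evaluating their exponents. Let the column weight grow from $j$ to $j'$ at fixed design rate.
\begin{enumerate}
\item For arbitrary additive noise, list-decoding exponents do not decrease, up to an arbitrarily small increase in the growth rate of the list size. This holds for every moment $r>0$, for the typical code and for the best code (theorem~\ref{th:list}).
\item If $j'\ge3$, the conditional entropy per bit on a binary memoryless symmetric (BMS) channel of positive capacity falls by an explicit amount or to zero. Thresholds therefore improve strictly (theorem~\ref{th:entropy} and corollary~\ref{cor:threshold}).
\item On the binary symmetric channel (BSC), above an explicit flip rate, a positive block error exponent increases strictly. This holds for the typical code if $j'\ge3$, and for the best code if $j'\ge j+3$ (theorem~\ref{th:block}).
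\item On the BSC at any flip rate, the average block error exponent does not decrease, and it is at most its infinite-connectivity value. Here the sparser row weight must be even, and low-weight words are removed by a common even-weight outer code (theorem~\ref{th:average}).
\end{enumerate}
We do not prove monotonicity of the typical or best block error exponent at low noise.

The main step is an inequality valid for {\em every} parity-check matrix: adding an independent random matrix with exchangeable columns can enlarge decoding lists only by a subexponential factor. Several tools are borrowed. Random column permutations were used in~\cite{shulman}, and joint types of tuples of words were applied to LDPC codes in~\cite{mosheiff}. The passage from sums of matrices to the usual ensemble uses Gurvits' extension~\cite{gurvits} of Schrijver's inequality~\cite{schrijver}. The expansion in even powers used for theorem~\ref{th:average} follows the interpolation method of~\cite{montanari}.

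The paper is organised as follows. Section~\ref{sec:definitions} fixes the notation. Section~\ref{sec:general} proves the general comparison and its consequences for list decoding. Section~\ref{sec:block} treats block decoding and section~\ref{sec:MN} treats MN codes. The remaining questions are discussed in section~\ref{sec:discussion}.

\section{Definitions}
\label{sec:definitions}

The regular ensemble $\Gamma(k,j)$ has $N$ variable nodes with $j$ sockets each and $M=jN/k$ check nodes with $k$ sockets each. The two sets of sockets are matched uniformly at random. An entry of the $M\times N$ parity-check matrix is the number of edges between the corresponding nodes, modulo 2. For Gallager codes $1\le j<k$, and the design rate is $R=1-j/k$.

Throughout, $(k',j')$ is a second pair with $j'/k'=j/k$ and $j'>j$. We put $\bar k=k'-k$ and $\bar j=j'-j$, and take independent matrices
\[
A\sim\Gamma(k,j),\qquad A'\sim\Gamma(k',j'),\qquad G\sim\Gamma(\bar k,\bar j).
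\]
All three are $M\times N$, and $N\to\infty$ through values for which $M$ is an integer. Averages over matrices are written $\bra\cdot\ket$. We write $|x|$ for Hamming weight and $\dmin$ for the minimum distance of the kernel of a matrix. The binary entropy $h$ and relative entropy $D$ are in nats.

A {\em noise model} is any joint distribution of a noise vector $n\in\{0,1\}^N$ and side information $y$. For a matrix $X$, the decoder sees $y$ and the syndrome $Xn$. Let $P_L(X)$ be the least possible probability that a list of at most $L$ candidates misses $n$.

A BMS channel is the case in which the pairs $(n_i,y_i)$ are independent and identically distributed, $y_i\in[0,\frac12]$, and $n_i=1$ with probability $y_i$~\cite{ru}. We put $\theta=1-2\E y_i$. The BSC has $y_i=p$. On a BMS channel, $P_1(X)$ is the block error probability of the code $\ker X$ under maximum-likelihood decoding.

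Fix a sequence of noise models. For $s\ge0$, $L=e^{sN}$ and $r>0$, define
\begin{eqnarray}
E_r(s)&=&\liminf_{N\to\infty}\,-\frac1{rN}\ln\bra P_L(A)^r\ket,\label{eq:Er}\\
E_{\rm typ}(s)&=&\liminf_{N\to\infty}\,-\frac1N\ln{\rm med}\,P_L(A),\\
E_{\rm best}(s)&=&\liminf_{N\to\infty}\,-\frac1N\ln\min_A P_L(A).
\end{eqnarray}
Here med is the smallest median, and the minimum is over the support of the ensemble. Primes denote the same quantities for $A'$. The choice $s=0$ is block decoding, and $r=1$ gives the average exponent. For $s=0$, (\ref{eq:Er}) is, up to sign, the family $Q_r$ of~\cite{smsk}.

We use two standard facts. First, if $j'\ge3$ there is $d\in(0,\frac12)$ such that
\begin{equation}
\Pr[\dmin(A')\ge dN]\to1.
\label{eq:distance}
\end{equation}
Any $d$ below Gallager's distance bound will do~\cite{gallager,litsyn,ru}. Second, suppose that a function $F$ of the matching changes by at most 2 when two edges exchange endpoints. Azuma's inequality then gives~\cite{wormald}
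\begin{equation}
\Pr[|F-\bra F\ket|\ge u]\le2\exp\left(-u^2/(8jN)\right).
\label{eq:azuma}
\end{equation}
Such an exchange alters at most two rows of $A$.

\section{List-decoding exponents - general comparison}
\label{sec:general}

\subsection{Adding a random matrix}

Call a random matrix {\em $b$-exchangeable} if its columns are divided into $b$ fixed classes and its law is invariant under permutations within the classes. The matrix $G$ is 1-exchangeable. For a set $S\subset\{0,1\}^N$, introduce the partition sums
\[
Z_X(z)=|\{x\in S:Xx=z\}|.
\]

\begin{lemma}
\label{le:moments}
Let $X$ be any $M\times N$ matrix and let $B$ be $b$-exchangeable of the same size. For every $S$ and every integer $m\ge1$,
\begin{equation}
\Big\bra\sum_zZ_{X+B}(z)^m\Big\ket\le(N+1)^{b2^m}\sum_zZ_X(z)^m.
\label{eq:moments}
\end{equation}
\end{lemma}

\begin{proof}
The left side is
\[
\sum_{x^1,\ldots,x^m\in S}\Pr\left[B(x^a+x^1)=X(x^a+x^1)\ \mbox{for all }a\right].
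\]
The {\em type} $\sigma$ of $(x^1,\ldots,x^m)$ records how often each pattern $(x^1_i,\ldots,x^m_i)$ occurs in each column class. There are at most $(N+1)^{b2^m}$ types. By exchangeability, the law of $(B(x^a+x^1))_{a\le m}$ depends only on $\sigma$. Call this law $\mu_\sigma$. The contribution of type $\sigma$ is then
\[
\sum_{u^1,\ldots,u^m}\mu_\sigma(u^1,\ldots,u^m)\,{\cal N}_\sigma(u^1,\ldots,u^m),
\]
where ${\cal N}_\sigma$ counts the tuples of type $\sigma$ in $S^m$ with $X(x^a+x^1)=u^a$ for all $a$. Dropping the restriction on the type and applying H\"older's inequality,
\[
{\cal N}_\sigma(u^1,\ldots,u^m)\le\sum_z\prod_{a=1}^mZ_X(z+u^a)\le\sum_zZ_X(z)^m.
\]
Since $\mu_\sigma$ is a probability distribution, each type contributes at most $\sum_zZ_X(z)^m$.
\end{proof}

The set $S$ is arbitrary and may depend on $X$. We shall take it to be the set of noise vectors on which a decoder for $X$ succeeds.

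\begin{theorem}
\label{th:general}
Fix $\eps,C>0$ and $b\ge1$. For all sufficiently large $N$, the following hold for every $M\times N$ matrix $X$, every $b$-exchangeable $B$ of the same size and every $L\ge1$.
\begin{enumerate}
\item Suppose that $S$ has at most $L$ words in each coset of $\ker X$. With probability at least $1-e^{-2CN}$, it has at most $Le^{\eps N}$ words in each coset of $\ker(X+B)$.
\item For every noise model, with probability at least $1-e^{-CN}$,
\begin{equation}
P_{Le^{\eps N}}(X+B)\le P_L(X)+e^{-CN}.
\label{eq:general}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Choose an integer $m>(2C+1)/\eps$. In (i) we have $\sum_zZ_X(z)^m\le2^NL^m$. By lemma~\ref{le:moments} and Markov's inequality, the failure probability is at most $(N+1)^{b2^m}2^Ne^{-m\eps N}$. This is below $e^{-2CN}$ for large $N$.

For (ii), take an optimal list decoder for $X$. Let $S_y$ be the set of words $x$ that it lists when given $(y,Xx)$. Then $\Pr[n\notin S_y]=P_L(X)$, and $S_y$ satisfies the hypothesis of (i). Decode $X+B$ by listing the words of $S_y$ with the observed syndrome, whenever there are at most $Le^{\eps N}$ of them. This fails only if $n\notin S_y$ or the conclusion of (i) fails for $S_y$. The latter event has probability at most $e^{-2CN}$ over $(y,B)$. Markov's inequality over $B$ gives (\ref{eq:general}).
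\end{proof}

When $S$ is a Hamming ball, part (i) is a statement about list decoding from worst-case errors.

\subsection{From sums of matrices to the regular ensemble}

The matrix $A+G$ has the connectivity of $A'$, but not the same distribution. Average exponents are sensitive to exponentially rare codes, so we need a comparison that holds for every graph.

We use the following theorem of Gurvits~\cite{gurvits}; see also~\cite{csikvari}. Let $\Pi$ be a product of linear forms with non-negative coefficients, of degree at most $d_v$ in the variable $\xi_v$. For $0\le\alpha_v\le d_v$, the coefficient of $\xi^\alpha=\prod_v\xi_v^{\alpha_v}$ in $\Pi$ is at least
\begin{equation}
\left(\inf_{\xi>0}\frac{\Pi(\xi)}{\xi^\alpha}\right)\prod_v{d_v\choose\alpha_v}e^{-d_vh(\alpha_v/d_v)}.
\label{eq:gurvits}
\end{equation}

\begin{lemma}
\label{le:transfer}
For every non-negative function $F$ of a matrix,
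\begin{equation}
\bra F(A')\ket\le(j'N+1)\,\bra F(A+G)\ket.
\label{eq:transfer}
\end{equation}
\end{lemma}

\begin{proof}
Generate a matching of the $(k',j')$ sockets as follows. Mark $j$ uniformly chosen sockets at each variable and $k$ at each check. Match the marked sockets uniformly, and independently match the unmarked ones. The resulting matrix has the law of $A+G$.

For a matching $\pi$, let $T(\pi)$ be the number of sets of its edges that have degree $j$ at every variable and $k$ at every check. Put $W={j'\choose j}^N{k'\choose k}^M$. The procedure produces $\pi$ with probability $T(\pi)/(W\,(jN)!\,(\bar jN)!)$. The ratio of this to the uniform probability $1/(j'N)!$ is
\begin{equation}
\frac{T(\pi)}W{j'N\choose jN}.
\label{eq:ratio}
\end{equation}

Now $T(\pi)$ is the coefficient of $\prod_i\xi_i^j\prod_a\zeta_a^{\bar k}$ in the product of $\xi_i+\zeta_a$ over all edges $(i,a)$. Put $u=j/j'=k/k'$. The weighted arithmetic--geometric mean inequality gives $\xi+\zeta\ge e^{h(u)}\xi^u\zeta^{1-u}$. Hence the infimum in (\ref{eq:gurvits}) is at least $e^{j'Nh(u)}$. The product in (\ref{eq:gurvits}) equals $We^{-2j'Nh(u)}$. Thus $T(\pi)\ge We^{-j'Nh(u)}$, and (\ref{eq:ratio}) is at least
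\[
{j'N\choose jN}e^{-j'Nh(u)}\ge\frac1{j'N+1}.
\]
\end{proof}

To absorb the polynomial factor for typical codes, we need their exceptional probability to be exponentially small.

\begin{lemma}
\label{le:median}
For every $\eps>0$ there is $\gamma>0$ such that, for large $N$, every noise model and every $L\ge1$,
\[
\Pr\left[P_{Le^{\eps N}}(A)>{\rm med}\,P_L(A)\right]\le e^{-\gamma N}.
\]
\end{lemma}

\begin{proof}
If $A$ and $X$ differ in $u$ rows, then $P_{2^uL}(A)\le P_L(X)$, because the decoder can try all values of the $u$ missing syndrome bits. Let $F$ be the least number of rows in which $A$ differs from a matrix $X$ with $P_L(X)\le{\rm med}\,P_L(A)$. Then $F=0$ with probability at least $\frac12$. By (\ref{eq:azuma}), $\bra F\ket=O(\sqrt N)$, and $F\le\eps N$ except with exponentially small probability.
\end{proof}

\subsection{Average, typical and reliability exponents}

\begin{theorem}
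\label{th:list}
For every sequence of noise models, every $r\in(0,\infty)\cup\{{\rm typ},{\rm best}\}$ and all $s'>s\ge0$,
\begin{equation}
E'_r(s')\ge E_r(s).
\end{equation}
In particular, the right limits $E_r(s+)$ are non-decreasing in the connectivity at fixed design rate.
\end{theorem}

\begin{proof}
Put $L=e^{sN}$ and $L'=e^{s'N}$, and fix $C>0$. Apply theorem~\ref{th:general} conditionally on $A$, with $B=G$. For $r>0$, lemma~\ref{le:transfer} gives
\[
\bra P_{L'}(A')^r\ket\le(j'N+1)\left(2^r\bra P_L(A)^r\ket+2^re^{-rCN}+e^{-CN}\right).
\]

For the typical code, use lemma~\ref{le:median} and theorem~\ref{th:general}, each with $\eps=(s'-s)/2$. They show that $P_{L'}(A+G)\le{\rm med}\,P_L(A)+e^{-CN}$, except with exponentially small probability. By lemma~\ref{le:transfer} the same holds for $A'$.

For the best code, fix a minimising $A$. Some $G$ satisfies $P_{L'}(A+G)\le P_L(A)+e^{-CN}$, and $A+G$ lies in the support of $\Gamma(k',j')$.

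In each case, take the exponent and then let $C\to\infty$.
\end{proof}

\section{Block decoding}
\label{sec:block}

To remove the list we use the fact that $G$ acts as noise on the syndrome. For $|\tau|\le1$, let $\nu_\tau$ be the product distribution on $\{0,1\}^M$ in which each bit is 1 with probability $(1-\tau)/2$. If $|v|=\omega N$, then for every $z$
\begin{equation}
\Pr[Gv=z]\le(\bar jN+1)\,\nu_{\tau(\omega)}(z),\qquad\tau(\omega)=(1-2\omega)^{\bar k}.
\label{eq:noise}
\end{equation}
Indeed, the values that $v$ places on the check sockets are independent Bernoulli$(\omega)$ variables conditioned on their sum being $\omega\bar jN$. This is the most likely value of the sum, so it has probability at least $1/(\bar jN+1)$.

\subsection{Critical noise level}

Let ${\cal H}(X)=H(n\,|\,y,Xn)$. On a BMS channel this is the conditional entropy of a uniform codeword given the channel output. Put $S_N=\bra{\cal H}(A)\ket/N$ and $S'_N=\bra{\cal H}(A')\ket/N$.

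\begin{theorem}
\label{th:entropy}
Let $j'\ge3$ and let $d$ satisfy (\ref{eq:distance}). For a BMS channel with $\theta>0$, put
\begin{equation}
\tau=\max\{1-2d,1-\theta\}^{\bar k},\qquad c=\frac12(1-R)(1-\tau)^2\theta^{2k}>0.
\end{equation}
Then
\begin{equation}
S'_N\le\max\{S_N-c,0\}+o(1).
\label{eq:drop}
\end{equation}
If $\limsup S_N<c$, then $\bra P_1(A')\ket\to0$.
\end{theorem}

\begin{proof}
Fix $A$ and let $\iota=-\ln\Pr(n\,|\,y,An)$, whose mean is ${\cal H}(A)$. We first bound its variance. We have
\[
\iota=\ln\sum_{v\in\ker A}\ \prod_{i:v_i=1}\frac{\Pr(n_i+1\,|\,y_i)}{\Pr(n_i\,|\,y_i)}.
\]
Restricting the sum to $v_i=0$ gives a variable $\iota_i$ that does not depend on $(n_i,y_i)$. Moreover $\iota-\iota_i=\ln(1+O_i)$, where $O_i$ is the posterior odds of the wrong value of bit $i$ against the true value. Conditioning on $(y,An)$ shows that $\E O_i\le1$. Since $\ln^2(1+x)\le x$, the Efron--Stein inequality~\cite{blm} gives ${\rm Var}\,\iota\le N$.

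Let $m(z)=M^{-1}\sum_a(-1)^{z_a}$ be the magnetisation of a syndrome. Rows of $A$ have weight at most $k$, so $m_0=\E\,m(An)\ge\theta^k$. Columns have weight at most $j$, so ${\rm Var}\,m(An)=O(1/N)$.

Fix $0<\eps<(1-\tau)\theta^k/2$, and call $A$ good if ${\cal H}(A)\le N(S_N+\eps)$. Changing two rows changes ${\cal H}$ by at most $2\ln2$. By (\ref{eq:azuma}), $A$ is therefore good except with exponentially small probability. For good $A$, put $L=e^{N(S_N+2\eps)}$ and let $S_y$ consist of the words $x$ with
\[
\Pr(x\,|\,y,Ax)\ge1/L,\qquad|x|\le(2-\theta)N/4,\qquad|m(Ax)-m_0|\le\eps.
\]
Each coset of $\ker A$ contains at most $L$ such words. By Chebyshev's inequality, $\Pr[n\notin S_y]=o(1)$, uniformly over good $A$.

Fix $y$ and $n\in S_y$. Let $Y$ count the words $x\in S_y$ with $|x+n|\ge dN$ and $(A+G)(x+n)=0$. Their relative distances $\omega$ from $n$ lie in $[d,1-\theta/2]$, so $|\tau(\omega)|\le\tau$. By (\ref{eq:noise}), the expected number at a given distance is at most
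\[
(\bar jN+1)\sum_{x\in S_y}\nu_{\tau(\omega)}(Ax+An)\le(\bar jN+1)\,L\,\Pr[m(An+\xi)\ge m_0-\eps],
\]
where $\xi\sim\nu_{\tau(\omega)}$. The mean of $m(An+\xi)$ is at most $\tau m_0+\eps$. By Hoeffding's inequality, the last probability is at most
\[
\exp\left(-M\left((1-\tau)\theta^k-2\eps\right)^2/2\right)\le e^{-N(c-2\eps)}.
\]
Summing over distances gives $\E_GY\le e^{N(S_N-c+5\eps)}$ for large $N$.

Put $L'=1+\lfloor e^{N(S_N-c+7\eps)}\rfloor$ and apply Markov's inequality twice. Except for a fraction $e^{-\eps N}$ of matrices $G$, the event that $n\in S_y$ and $Y\ge L'$ has probability at most $e^{-\eps N}$. If also $\dmin(A+G)\ge dN$, then $Y$ counts all words of $S_y$ other than $n$ with the observed syndrome. Listing these words together with $n$ gives $P_{L'}(A+G)\le\eta_N$, for a fixed sequence $\eta_N\to0$.

The event $\{\dmin\ge dN,\ P_{L'}>\eta_N\}$ thus has exponentially small probability for $A+G$. By lemma~\ref{le:transfer} the same is true for $A'$. With (\ref{eq:distance}) this gives $\bra P_{L'}(A')\ket\to0$. Fano's inequality yields $S'_N\le N^{-1}\ln L'+o(1)$, and (\ref{eq:drop}) follows as $\eps\to0$. If $\limsup S_N<c$, then $L'=1$ for small $\eps$ and large $N$.
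\end{proof}

A {\em complete degraded family} contains one BMS channel $W_C$ for each capacity $C\in(0,1]$, measured in bits, with $W_{C'}$ degraded with respect to $W_C$ whenever $C'<C$. The erasure channels, the BSCs and the binary-input Gaussian channels are examples. Let $C_*(k,j)$ be the infimum of those $C$ for which $\bra P_1(A)\ket\to0$ on $W_C$.

\begin{corollary}
\label{cor:threshold}
If $j'\ge3$, then $C_*(k',j')<C_*(k,j)$ on every complete degraded family. The same holds if thresholds are defined by $S_N\to0$.
\end{corollary}

\begin{proof}
The actual rate is at least $R$, so $C_*(k,j)\ge R$. Since $h(x)\ge2x\ln2$ on $[0,\frac12]$, a channel of capacity $C$ has $\theta\ge C$. Hence $c\ge c_0>0$ for all $C\ge R/2$. Also, for $C'<C$,
\[
S_N(W_{C'})\le S_N(W_C)+(C-C')\ln2.
\]
To see this, let $V$ and $V'$ be the original and degraded outputs for a uniform codeword $U$. The entropies differ by $I(U;V|V')\le\sum_iI(U_i;V_i|V'_i)$, and each $U_i$ is uniform or constant.

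If $C>C_*(k,j)$ or $C=1$, Fano's inequality gives $S_N(W_C)\to0$. Theorem~\ref{th:entropy} therefore gives $\bra P_1(A')\ket\to0$ on $W_{C'}$ whenever $C'>\max\{R/2,\,C_*(k,j)-c_0/\ln2\}$. The argument uses only $S_N\to0$ for the sparser ensemble, so it covers both definitions.
\end{proof}

\subsection{Typical and reliability exponents}

Consider now the BSC. Let $\delta<\frac12$ solve $h(\delta)=(1-R)\ln2$. For $p<\delta$, let $E_{\rm sp}=D(\delta\|p)$ be the sphere-packing exponent.

For the best code we need an analogue of (\ref{eq:distance}). If $\bar j\ge3$, there is $d\in(0,\frac12)$ such that, uniformly over all $M\times N$ matrices $X$,
\begin{equation}
\Pr[\dmin(X+G)\ge dN]\to1.
\label{eq:distance2}
\end{equation}
To prove this, let $|v|=w\le dN$ with $d$ small, and put $u=\bar jw$. The event $Gv=z$ requires $|z|\le u$. It also requires the $u$ sockets carrying a 1 to lie in the support of $z$ together with at most $u/2$ further checks. Its probability is therefore at most
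\[
{M\choose\lfloor u/2\rfloor}\,2^{3\bar ku/2}\,{\bar jN\choose u}^{-1}\le(Kw/N)^{u/2},
\]
where $K$ depends only on $(\bar k,\bar j)$. Take $z=Xv$ and sum over $v$. The total is at most $\sum_{1\le w\le dN}(K'\sqrt{w/N})^w$ for another constant $K'$, and this tends to zero if $d$ is small enough.

\begin{theorem}
\label{th:block}
Let either $r={\rm typ}$, $j'\ge3$ and $d$ satisfy (\ref{eq:distance}), or $r={\rm best}$, $j'\ge j+3$ and $d$ satisfy (\ref{eq:distance2}). Define $\tau$, $\kappa$ and $p_\kappa<\delta$ by
\begin{equation}
\tau=\max\{1-2d,4\delta-1\}^{\bar k},\qquad\kappa=\frac{1-\tau}{1+\tau},
\end{equation}
\begin{equation}
\frac{p_\kappa}{1-p_\kappa}=\left(\frac\delta{1-\delta}\right)^{1+\kappa}.
\end{equation}
On the BSC with $p_\kappa\le p<\delta$, for every $s\ge0$,
\begin{equation}
E'_r(0)\ge\min\{E_r(s),\,E_{\rm sp}-2s\}.
\label{eq:block}
\end{equation}
In this range $E'_r(0)\ge E_r(0)$, and the inequality is strict whenever $E_r(0)>0$.
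\end{theorem}

\begin{proof}
We use the small-set expansion theorem, a consequence of hypercontractivity~\cite[section 9.5]{odonnell}. It states that, for ${\cal Z}\subset\{0,1\}^M$,
\begin{equation}
\sum_{z,z'\in{\cal Z}}\nu_\tau(z+z')\le|{\cal Z}|\left(|{\cal Z}|/2^M\right)^\kappa.
\label{eq:sse}
\end{equation}
By Fourier expansion, the left side is a polynomial in $\tau$ with non-negative coefficients. The same bound therefore holds with $\nu_{\tau'}$ in place of $\nu_\tau$ for all $|\tau'|\le\tau$.

Fix $A$ and $L$. Let $S$ be the set of noise vectors on which an optimal size-$L$ list decoder for $A$ succeeds. Decode $A+G$ by choosing a lightest word of $S$ with the observed syndrome. Suppose that $\dmin(A+G)\ge dN$. An error then requires one of three events:
\begin{itemize}
\item $n\notin S$, which has probability $P_L(A)$;
\item $|n|>\delta N$, which has probability at most $e^{-NE_{\rm sp}}$;
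\item $n\in S$, $|n|\le\delta N$, and some $x\in S$ satisfies $|x|\le|n|$, $|x+n|\ge dN$ and $(A+G)(x+n)=0$.
\end{itemize}
Write $Y(A,G)$ for the probability of the third event.

For $\alpha\le\delta$, let ${\cal Z}_\alpha=\{Ax:x\in S,\ |x|\le\alpha N\}$. This set has at most $e^{Nh(\alpha)}$ elements, each with at most $L$ preimages in $S$. In the third event, the relative distance $\omega$ lies in $[d,2\delta]$, so $|\tau(\omega)|\le\tau$. By (\ref{eq:noise}) and (\ref{eq:sse}), the pairs with $|n|=\alpha N$ and a given $\omega$ contribute to $\E_GY$ at most
\begin{eqnarray*}
&&(\bar jN+1)L^2\,p^{\alpha N}(1-p)^{(1-\alpha)N}\,|{\cal Z}_\alpha|\left(|{\cal Z}_\alpha|/2^M\right)^\kappa\\
&&\qquad\le(\bar jN+1)L^2e^{-Nf(\alpha)},
\end{eqnarray*}
where $f(\alpha)=D(\alpha\|p)+\kappa(h(\delta)-h(\alpha))$. Since $p\ge p_\kappa$,
\[
f'(\alpha)=(1+\kappa)\ln\frac\alpha{1-\alpha}-\ln\frac p{1-p}\le0\qquad(0<\alpha\le\delta).
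\]
Thus $f(\alpha)\ge f(\delta)=E_{\rm sp}$, and
\begin{equation}
\E_GY(A,G)\le(N+1)^2(\bar jN+1)L^2e^{-NE_{\rm sp}}.
\end{equation}

Take $L=e^{(s+\eps)N}$. For large $N$ and all but a fraction $e^{-\eps N}$ of matrices $G$, either $\dmin(A+G)<dN$ or
\[
P_1(A+G)\le P_L(A)+e^{-N(E_{\rm sp}-2s-4\eps)}.
\]
For the typical code, combine this with lemma~\ref{le:median}, transfer the resulting exponentially unlikely exception by lemma~\ref{le:transfer}, and use (\ref{eq:distance}). For the best code, take a minimising $A$ and use (\ref{eq:distance2}). Letting $\eps\to0$ proves (\ref{eq:block}).

Two further estimates give the last assertion. The first is
\begin{equation}
E_r(0)<E_{\rm sp}.
\label{eq:gap}
\end{equation}
It follows from Gallager's syndrome-entropy argument~\cite{gallager}. By continuity, there is $\delta_1\in(p,\delta)$ with
\[
h(\delta_1)>(1-R)\,h\left(\frac{1-(1-2\delta_1)^k}2\right).
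\]
At flip rate $\delta_1$, the right side bounds $H(An)/N$ for every $A$ in the ensemble. By Fano's inequality, every decoder then fails with probability bounded away from zero. The noise weight is $\delta_1N+o(N)$ with high probability. Changing the flip rate to $p$ therefore gives $P_1(A)\ge e^{-ND(\delta_1\|p)-o(N)}$, which proves (\ref{eq:gap}).

The second estimate is
\begin{equation}
E_r(h(2u))\ge E_r(0)/(1-u)\qquad(0<u<1/4).
\label{eq:blowup}
\end{equation}
Let $\mathbb{P}$ be the noise distribution and let $F$ be the failure set of an optimal block decoder for $A$. Let $F_u$ consist of the words at distance greater than $2uN$ from the complement of $F$. Each coset has at most $e^{Nh(2u)}$ words outside $F_u$, so $P_{e^{Nh(2u)}}(A)\le\mathbb{P}(F_u)$. We may assume that $F_u$ is not empty.

Draw a word from $\mathbb{P}(\cdot\,|F_u)$, and resample each coordinate from the noise distribution independently with probability $u$. The result lies in $F$ with probability $1-o(1)$. By convexity and the chain rule, its relative entropy with respect to the product measure $\mathbb{P}$ is at most $(1-u)\ln(1/\mathbb{P}(F_u))$. Data processing gives
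\[
(1-o(1))\ln\frac1{\mathbb{P}(F)}-\ln2\le(1-u)\ln\frac1{\mathbb{P}(F_u)},
\]
uniformly in $A$. This proves (\ref{eq:blowup}).

Equations (\ref{eq:block}) and (\ref{eq:gap}) with $s=0$ give $E'_r(0)\ge E_r(0)$. If $E_r(0)>0$, take $s=h(2u)$ with $u$ small. Both terms in the minimum in (\ref{eq:block}) then exceed $E_r(0)$.
\end{proof}

As an example, take the typical $(6,3)$ code studied in~\cite{smsk} and the next ensemble of rate $\frac12$, which is $(8,4)$. The numerical value of Gallager's bound allows $d=0.062$, giving $p_\kappa\approx0.086$. The critical flip rate of the $(6,3)$ ensemble is about $0.10$~\cite{montanari}. For typical codes with $(k,j)$ fixed and $j'\to\infty$, we have $\kappa\to1$. The range of theorem~\ref{th:block} then expands to all flip rates at which $R$ exceeds the critical rate.

\subsection{Average error exponent}

The average block error probability of a Gallager ensemble decays only polynomially, because of rare codes with low-weight words~\cite{miller}. One way to remove these words is to intersect the code with a fixed outer code of linear distance. We prove a comparison that is uniform in the outer code and the flip rate. Write $(O;X)$ for the matrix formed by the rows of $O$ and of $X$.

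\begin{theorem}
\label{th:average}
Let $k$ be even. There is a constant $K=K(k,j)$ such that the following holds for large $N$. Let $O$ be any matrix with $N$ columns whose kernel contains only words of even weight. On every BSC with $0<p\le\frac12$, and for every fixed $M\times N$ matrix $B$,
\begin{equation}
\bra P_1(O;A+B)\ket\le e^{K\sqrt N}\bra P_1(O;A)\ket.
\label{eq:average}
\end{equation}
Consequently $\bra P_1(O;A')\ket\le(j'N+1)e^{K\sqrt N}\bra P_1(O;A)\ket$. The same bound holds with $A'$ replaced by a uniformly random $M\times N$ matrix.
\end{theorem}

\begin{proof}
Put
\[
\psi(Z)=\frac{Z(Z-1)}{Z+1}=Z-2+\frac2{Z+1}.
\]
This function is convex and vanishes at 0 and 1. For integers $Z\ge2$ it satisfies $Z/3\le\psi(Z)\le Z-1$. Let $Z_{X,w}(z)$ count the words of weight at most $w$ with syndrome $z$ under $X$, and define
\[
\Psi(X)=\sum_{w=0}^Np^w(1-p)^{N-w}\sum_z\psi(Z_{X,w}(z)).
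\]
An error on a word of weight $w$ requires a second word of weight at most $w$ in its coset. Conversely, at most one word in each coset is decoded correctly. Hence
\begin{equation}
\Psi(X)/(N+1)\le P_1(X)\le3\Psi(X).
\label{eq:psi}
\end{equation}
Adding a row cannot increase $\Psi$, since $\psi$ is superadditive.

Consider adding a row $g$ to $X$. A class $S$ of $Z$ words splits into parts of sizes $(Z\pm Y)/2$, where $Y=\sum_{x\in S}(-1)^{g\cdot x}$. We have
\begin{equation}
\psi\left(\frac{Z+Y}2\right)+\psi\left(\frac{Z-Y}2\right)=Z-4+8\sum_{l\ge0}\frac{Y^{2l}}{(Z+2)^{2l+1}}.
\label{eq:split}
\end{equation}
Let $g=a+b$, where $b$ is fixed and $a$ is the sum of $k$ unit vectors whose positions are independent copies of a random index $I$. With $v=x^1+\cdots+x^{2l}$,
\[
\E\,Y^{2l}=\sum_{x^1,\ldots,x^{2l}\in S}(-1)^{b\cdot v}\left(\E(-1)^{v_I}\right)^k.
\]
Since $k$ is even, this is largest at $b=0$. By (\ref{eq:split}),
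\begin{equation}
\E\Psi(X;a+b)\le\E\Psi(X;a).
\label{eq:row}
\end{equation}
Now average (\ref{eq:row}) over a uniform $b$. Each word in a class of size at least two stays with a given partner with probability $\frac12$. It follows that $\E\Psi(X;a)\ge\Psi(X)/6$.

Suppose instead that the $k$ positions are drawn without replacement from a pool of $q\ge12k^2$ sockets. This changes their law by at most $k^2/q$ in total variation, and each expectation by at most $(k^2/q)\Psi(X)$. In this case $\E\Psi(X;a)\ge\Psi(X)/12$, and
\begin{equation}
\E\Psi(X;a+b)\le(1+24k^2/q)\,\E\Psi(X;a).
\label{eq:row2}
\end{equation}

Put $m=\lceil\sqrt N\rceil$, and let a superscript $-$ denote deletion of the last $m$ rows. Given the sockets of the other retained rows, a row of $A^-$ is drawn without replacement from $q=(m+1)k$ sockets. We can therefore use (\ref{eq:row2}) to remove the summands coming from $B^-$, one row at a time. This gives
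\begin{equation}
\bra\Psi(O;A+B)\ket\le\bra\Psi(O;A^-+B^-)\ket\le e^{24kM/m}\bra\Psi(O;A^-)\ket.
\label{eq:hybrid}
\end{equation}

It remains to restore the deleted rows. Fix the retained edges, and let $v\in\ker(O;A^-)$. Since $|v|$ is even and every retained check is satisfied, the $mk$ unused sockets carry an even number of ones. Group the sockets of each deleted check into pairs. With probability at least $2^{-mk}$ the ones fill whole pairs, and then $Av=0$. So every word that has a partner in its class keeps one with probability at least $2^{-mk}$. Hence
\[
\bra\Psi(O;A)\ket\ge\frac13\,2^{-mk}\bra\Psi(O;A^-)\ket.
\]
Together with (\ref{eq:psi}) and (\ref{eq:hybrid}), this proves (\ref{eq:average}). For the two consequences, average over $B=G$ and use lemma~\ref{le:transfer}, or average over a uniform $B$.
\end{proof}

The parity assumption on $k$ cannot be dropped in this generality. Let $N$ be even and let $\ker O$ be the repetition code. For odd $k$ the all-one word is never a codeword, so $P_1(O;A)=0$. For even $k'$ it is always a codeword.

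\section{MN codes}
\label{sec:MN}

A regular MN code~\cite{mackay} has parity-check matrix $[C_s|C_n]$. The $N\times RN$ block $C_s$ has row weight $k$ and column weight $j$, where now $R=k/j$. The $N\times N$ block $C_n$ has row and column weight $t$. We draw the two blocks independently from the socket model and, as in~\cite{kasai}, do not condition $C_n$ to be invertible.

The unknown vector consists of the message followed by the channel noise. We define $P_L$ and the exponents for the recovery of this whole vector. The message may be biased or unbiased.

\begin{theorem}
\label{th:MN}
Consider MN ensembles $(k,j,t)$ and $(k',j',t')$ with $k'/j'=k/j$, $k'\ge k$ and $t'\ge t$. For every sequence of noise models, every $r\in(0,\infty)\cup\{{\rm typ},{\rm best}\}$ and all $s'>s\ge0$, we have $E'_r(s')\ge E_r(s)$.
\end{theorem}

\begin{proof}
Let $G$ have independent blocks from $\Gamma(k'-k,j'-j)$ and $\Gamma(t'-t,t'-t)$, where a block with zero increment is the zero matrix. Then $G$ is 2-exchangeable, so theorem~\ref{th:general} applies with length $(1+R)N$. The proof of lemma~\ref{le:transfer} does not use $j<k$. Applied to each block, it gives the factor $(j'RN+1)(t'N+1)$. Inequality (\ref{eq:azuma}) holds for two independent matchings with $jN$ replaced by the total number of edges, so lemma~\ref{le:median} holds as well. These are the only ingredients of the proof of theorem~\ref{th:list}.
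\end{proof}

\section{Discussion}
\label{sec:discussion}

We have shown that raising the connectivity of a regular Gallager ensemble at fixed rate strictly improves its threshold on BMS channels, provided the new column weight is at least three. It also cannot reduce the right limits of the list-decoding exponents, whatever the noise. The comparison covers the typical code and the best code without requiring a formula for either exponent. This is possible because theorem~\ref{th:general} treats the sparser matrix as fixed and averages only over the added edges.

For block decoding on the BSC, the improvement observed in~\cite{smsk} is proved in two settings. Theorem~\ref{th:block} covers typical and best codes above the flip rate $p_\kappa$, under its conditions on the column weights. Theorem~\ref{th:average} covers the average at every flip rate, for even row weight and a common even-weight outer code. We have not treated typical or best codes below $p_\kappa$, nor averages conditioned on the minimum distance of the code itself.

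The low-noise regime needs more than exchangeability, because theorem~\ref{th:general} is false without some growth of the list. Let $X$ be an $(N-1)\times N$ parity-check matrix of the repetition code, and let $B$ be uniform. With high probability, $\ker(X+B)$ contains a word of weight about $N/2$, and the block error exponent is halved. A proof at low noise must therefore use specific information on the low-weight codewords of the sparser code.

\end{document}
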